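# A convex-or-entropic dichotomy for existence in a robust optimization problem with constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far convexity can be relaxed in the existence result of Luo, Schied and Xue for minimizing a quadratic $g$-expectation $\mathcal E_f[h(\xi)]$ subject to $\mathcal E_g[\xi]\le\pi_0$ and $X\le\xi\le Y$. Suppose that one generator is entropic, that is, of the form $\frac\gamma2|z|^2+\mu_t\cdot z$ with $\gamma\in\mathbb R$ and $\mu$ bounded. Suppose that the other is a deterministic $C^2$ function of $z$ with bounded Hessian that vanishes at zero. We prove that an optimal solution exists for all random convex losses, random bounds and budgets if and only if the generators are both convex or both entropic. When exactly one is entropic, we also find the sharp curvature of $h$ that guarantees existence. We apply the results to partial hedging, to objectives with a price term, and to randomized tests.

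**AMS subject classifications.** 93E20, 60H10, 49J55

## 1 Introduction

An investor who measures risk by one nonlinear expectation and pays for claims according to another faces the problem
$$
\inf_{X\le\xi\le Y}\ \mathcal E_f\big[h(\xi)+\alpha\mathcal E_g[\xi]\big]\qquad\text{s.t.}\quad \mathcal E_g[\xi]\le\pi_0. \tag{1.1}
$$
Here $\mathcal E_f$ and $\mathcal E_g$ are defined by backward stochastic differential equations (BSDEs) with quadratic generators. Luo, Schied and Xue [14] extended the terminal perturbation method of [7, 9] to this problem. Their necessary condition requires no convexity, but it presupposes an optimal solution. Their existence result [14, Proposition 2.10] assumes that $f$, $g$ and $h$ are convex.

Related existence results make the same kind of assumption. See El Karoui, Peng and Quenez [7] for recursive utility and Ji and Zhou [10] for tests under $g$-probabilities. For BSDEs with a weak terminal condition, see Bouchard, Elie and Réveillac [3, Proposition 2.2] and Dumitrescu [6, Proposition 4.1]. For linear expectations, on the other hand, Lyapunov's theorem makes convexity of the loss unnecessary [1, 2]. Non-attainment is known in other control problems [8, 13, 16]. We are not aware of an earlier necessary condition on the generators for existence in (1.1).

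In this paper we give a necessary and sufficient condition. Call a generator *entropic* if it has the form $\frac\gamma2|z|^2+\mu_t\cdot z$, where $\gamma$ may have either sign or vanish. The constraints in the hedging, fundraising and testing applications of [14] are all of this type. Call a generator *regular* if it is a deterministic $C^2$ function of $z$ with bounded Hessian that vanishes at zero. Let $\alpha=0$, let one generator be entropic, and let the other be regular or entropic. Theorem 2.4 then states:

> Problem (1.1) is solvable for all convex $h$ and all $X,Y,\pi_0$ if and only if $f$ and $g$ are both convex or both entropic.

So a counterexample exists for *every* regular generator that is neither convex nor entropic, in every dimension and on every horizon. It follows that, among classes of regular generators containing zero, exactly two are maximal for existence: the convex class of [14] and the entropic class. Theorem 2.6 gives the sharp trade-off between the curvature of $h$ and that of the non-entropic generator. Proposition 3.2 shows that [14, Proposition 2.10], which is stated without a sign condition on $\alpha$, fails for every $\alpha<0$.

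Our counterexamples use two classical effects. The first is the facelift, in which minimizing sequences gamble ever faster just before maturity; see [3, 13]. The second is that Tanaka's equation has no strong solution [15]. Equations without strong solutions have been linked to control problems in [5, 16].

The main difficulty is to force Tanaka's equation on an arbitrary generator through bounded terminal data alone. We do this in two steps. A stopping time triggered by rare events turns a terminal identity into a pathwise one (Lemma 2.10). A barrier construction then ends the problem with bounded data while keeping the relevant inequalities exact (Lemma 2.11).

As permitted in [14], the loss and the bounds in our general counterexamples are random. We do not treat generators that depend on $y$, and we do not classify individual pairs in which neither generator is entropic.

Section 2 contains the main results and their proofs. Section 3 gives three applications.

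## 2 Problem formulation

### 2.1 Notation

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)_{t\le T}$. Stopping times take values in $[0,T]$, and $I_A$ is the indicator of $A$. The space BMO consists of the progressive processes $z$ for which $E[\int_\tau^T|z_t|^2dt\,|\,\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau$.

For $\lambda\in\mathbb R$ and $a\le x\le b$, put
$$
u_\lambda(x)=\int_0^xe^{-\lambda s}ds,\qquad \theta_\lambda(x;a,b)=\frac{u_\lambda(x)-u_\lambda(a)}{u_\lambda(b)-u_\lambda(a)},
$$
with $\theta_\lambda=0$ if $a=b$. The function $u_\lambda$ is strictly increasing on $\mathbb R$, and $u_\lambda\le u_\ell$ when $\ell\le\lambda$.

### 2.2 Assumptions and model formulation

The following two assumptions hold throughout.

**Assumption 2.1.** Each generator $\phi$ is of at least one of two types.

* *Regular*: $\phi\in C^2(\mathbb R^d)$ has bounded Hessian and $\phi(0)=0$.
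* *Entropic*: $\phi(t,z)=\frac\gamma2|z|^2+\mu_t\cdot z$, with $\gamma\in\mathbb R$ and $\mu$ bounded and progressive.

**Assumption 2.2.** The loss $h(\omega,x)$ is $\mathcal F_T$-measurable in $\omega$ and $C^1$ in $x$. The quantities $|h(0)|$ and $|h_x|$ and the Lipschitz constant of $h_x$ are bounded by a constant.

These conditions imply Assumptions 2.1–2.3 of [14]. We suppress the time argument of generators. Let $\lambda_\phi$ be the least $\lambda\in\mathbb R$ for which $\phi+\frac\lambda2|z|^2$ is convex. Thus $\phi$ is convex exactly when $\lambda_\phi\le0$, and $\lambda_\phi=-\gamma$ in the entropic case.

**Lemma 2.3** ([4, 12]). *For $\xi\in L^\infty(\mathcal F_T)$, the BSDE*
$$
dy_t=-\phi(z_t)dt+z_t\cdot dW_t,\qquad y_T=\xi,
$$
*has a unique solution with $y$ bounded and $z\in\mathrm{BMO}$. Both norms are bounded in terms of $\|\xi\|_\infty$, $\phi$ and $T$, and $y$ is nondecreasing in $\xi$.*

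We call $y$ a $\phi$-martingale with integrand $z$, and write $\mathcal E_\phi[\xi|\mathcal F_\tau]=y_\tau$ and $\mathcal E_\phi[\xi]=y_0$. Since $\phi(0)=0$, a stopped $\phi$-martingale is a $\phi$-martingale. Since $\phi$ does not depend on $y$, the functional $\mathcal E_\phi$ is cash additive.

For bounded $X\le Y$, let $U=\{\xi\in L^\infty(\mathcal F_T):X\le\xi\le Y\}$. Problem (1.1) becomes
$$
\inf_{\xi\in U}\ J(\xi):=\mathcal E_f[h(\xi)]+\alpha\mathcal E_g[\xi]\qquad\text{s.t.}\quad\mathcal E_g[\xi]\le\pi_0. \tag{2.1}
$$
By *data* we mean a triple $(X,Y,\pi_0)$ with $\mathcal E_g[X]<\pi_0<\mathcal E_g[Y]$.

### 2.3 Existence and nonexistence of optimal solutions

**Theorem 2.4.** *Let $\alpha=0$. Suppose that $f$ and $g$ satisfy Assumption 2.1 and that at least one of them is entropic. The following are equivalent.*

1. *Problem (2.1) has an optimal solution for all convex $h$ and all data.*
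2. *It has one for all affine, strictly decreasing $h$ and all data.*
3. *The generators $f$ and $g$ are both convex or both entropic.*

*If both are entropic, an optimal solution exists for every $h$, every $\alpha\in\mathbb R$ and all data.*

**Corollary 2.5.** *Let $\alpha=0$ and let $\mathcal K$ be a set of regular generators containing $0$. Problem (2.1) is solvable for all $f,g\in\mathcal K$, all convex $h$ and all data if and only if all members of $\mathcal K$ are convex or all are entropic.*

Say that $h$ is *$(a,b)$-convex* if $u_a\circ h\circ u_b^{-1}$ is a.s. convex on $[u_b(X),u_b(Y)]$. For twice differentiable $h$ and $X<Y$, this means $h_{xx}\ge ah_x^2-bh_x$ on $[X,Y]$.

**Theorem 2.6.** *Let $\alpha=0$ and let $f,g$ satisfy Assumption 2.1.*

1. *If $h$ is $(a,b)$-convex with $a\ge\lambda_f$ and $b\ge\lambda_g$, then (2.1) has an optimal solution.*
2. *Suppose that $f$ is entropic and $g$ is not. For each $b<\lambda_g$, there are data and a $(\lambda_f,b)$-convex loss with no optimal solution. If $g$ is entropic and $f$ is not, the same holds with $(a,\lambda_g)$ for each $a<\lambda_f$.*

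The proofs need several lemmas. The first three are elementary estimates.

**Lemma 2.7.** *For each $M$ there are $C,p>1$ such that, whenever $|\xi|,|\xi'|\le M$,*
$$
|\mathcal E_\phi[\xi]-\mathcal E_\phi[\xi']|\le C\|\xi-\xi'\|_1^{1/p}.
$$
*If also $\xi\ge\xi'$, then $\mathcal E_\phi[\xi]-\mathcal E_\phi[\xi']\ge C^{-1}\|\xi-\xi'\|_1^p$.*

**Proof.** Linearization gives $\mathcal E_\phi[\xi]-\mathcal E_\phi[\xi']=E[m\eta]$. Here $\eta=\xi-\xi'$, and $m$ is the terminal value of the stochastic exponential with integrand $\int_0^1\nabla\phi(z'+s(z-z'))ds$. The BMO norm of this integrand is bounded in terms of $M$. By [11, Theorems 2.4 and 3.1], such a bound yields a uniform bound on $E[m^{1+\delta}]+E[m^{-\delta}]$ for some $\delta>0$.

Let $p=1+1/\delta$. Hölder's inequality gives $E[m|\eta|]\le\|m\|_{1+\delta}\|\eta\|_p$. For $\eta\ge0$ it also gives $E[\eta]\le E[m\eta]^{1/p}E[\eta m^{-\delta}]^{1-1/p}$. Both claims follow because $|\eta|\le2M$. ∎

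Define
$$
\Delta_\lambda(z,\zeta)=\phi(z)-\phi(\zeta)-\nabla\phi(\zeta)\cdot(z-\zeta)+\tfrac\lambda2|z-\zeta|^2 .
$$
This is the gap at $z$ between $\phi+\frac\lambda2|\cdot|^2$ and its tangent plane at $\zeta$.

**Lemma 2.8.** *Let $y,\bar y$ be $\phi$-martingales with integrands $z,\bar z$, and let $\tau\le\sigma$ be stopping times. Let $dm_t=m_t\nabla\phi(\bar z_t)\cdot dW_t$ with $m_\tau=1$, and put $\Gamma_t=m_te^{\lambda(\bar y_t-\bar y_\tau)}$. Then*
$$
u_\lambda(y_\tau)-u_\lambda(\bar y_\tau)=E\Big[\Gamma_\sigma\big(u_\lambda(y_\sigma)-u_\lambda(\bar y_\sigma)\big)+\int_\tau^\sigma\Gamma_te^{-\lambda y_t}\Delta_\lambda(z_t,\bar z_t)dt\,\Big|\,\mathcal F_\tau\Big]. \tag{2.2}
$$

**Proof.** Since $\nabla\phi(\bar z)\in\mathrm{BMO}$, the process $m$ defines an equivalent measure, under which $z$ and $\bar z$ remain in BMO [11]. Under this measure, $u_\lambda(y-\bar y)$ has drift $-e^{-\lambda(y-\bar y)}\Delta_\lambda(z,\bar z)$ by Itô's formula. Take conditional expectations and use $u_\lambda(x-x')=e^{\lambda x'}(u_\lambda(x)-u_\lambda(x'))$. ∎

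For an entropic generator $\psi$ we have $\Delta_{\lambda_\psi}=0$. Taking $\bar y=0$ gives the familiar formula
$$
u_{\lambda_\psi}(\mathcal E_\psi[\xi])=E^Q[u_{\lambda_\psi}(\xi)],\qquad \frac{dQ}{dP}=N_T,\quad dN_t=N_t\mu_t\cdot dW_t,\quad N_0=1. \tag{2.3}
$$

**Lemma 2.9.** *For $a<x<b$ and $\theta_\lambda=\theta_\lambda(x;a,b)$,*
$$
\frac{\partial}{\partial\lambda}\log\frac{\theta_\lambda}{1-\theta_\lambda}\ge\frac{b-a}{2}\,e^{-|\lambda|(b-a)} .
$$
*In particular, $\theta_\lambda$ is strictly increasing in $\lambda$.*

**Proof.** On each of $[a,x]$ and $[x,b]$, consider the probability density proportional to $e^{-\lambda s}$. The derivative is the mean on $[x,b]$ minus the mean on $[a,x]$. Each density is at least $e^{-|\lambda|(b-a)}$ times the uniform one. So the distance of each mean from $x$ is at least $\frac12e^{-|\lambda|(b-a)}$ times the length of its interval. ∎

The next lemma supplies the obstruction to existence.

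**Lemma 2.10.** *Let $B_t=v\cdot W_t+ct$ with $v\ne0$, and put $\Lambda_t=-\min_{s\le t}B_s$ and $R=B+\Lambda$. For every stopping time $\tau_0>0$ there is a stopping time $0<\tau\le\tau_0$ such that no adapted Itô process $D$ with bounded coefficients satisfies $|D_\tau|=R_\tau$ a.s.*

**Proof.** Let $t_{n,j}=j2^{-n}T$. For $n\ge1$ and $0\le j<2^n$, choose an event $A_{n,j}$ of probability $4^{-n}$ determined by $W_{t_{n,j+1}}-W_{t_{n,j}}$. Almost surely only finitely many of these events occur. Hence
$$
\tau=\tau_0\wedge\min\{t_{n,j+1}:A_{n,j}\text{ occurs}\}
$$
is a positive stopping time. Suppose that $|D_\tau|=R_\tau$.

*Step 1: $|D|=R$ on $[0,\tau]$.* Fix a grid point $t<T$ and $\varepsilon>0$. Let $F=\{\tau>t,\ \big||D_t|-R_t\big|>\varepsilon\}\in\mathcal F_t$. For large $n$ write $t=t_{n,j}$. On $F\cap A_{n,j}$ we have $t<\tau\le t_{n,j+1}$, so that
$$
\sup_{t\le s\le t_{n,j+1}}|D_s-D_t|+2\sup_{t\le s\le t_{n,j+1}}|B_s-B_t|>\varepsilon .
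$$
The events $F$ and $A_{n,j}$ are independent, and the coefficients of $D$ and $B$ are bounded. The exponential martingale inequality therefore gives $4^{-n}P(F)\le Ce^{-c'2^n}$ for all large $n$, with $c'>0$. Thus $P(F)=0$, and continuity proves the claim.

*Step 2: Tanaka's equation.* Write $dD=\beta\,dt+\zeta\cdot dW$. Since $R\,d\Lambda=0$, comparing the decompositions of $D^2=R^2$ gives
$$
D\zeta=Rv,\qquad 2D\beta+|\zeta|^2=2Rc+|v|^2\qquad\text{a.e. on }[0,\tau].
$$
As $R>0$ a.e., we obtain $D_0=0$ and $dD=\operatorname{sgn}(D)\,dB$ on $[0,\tau]$, where $\operatorname{sgn}0=1$.

*Step 3: the contradiction.* We localize the classical symmetry argument. After a change of measure with constant drift, a rotation and a scaling of $D$, we may assume $B=W^1$. Put
$$
\tilde W^1=\int\big(\operatorname{sgn}(D)I_{[0,\tau]}+I_{(\tau,T]}\big)dW^1,\qquad \hat W=\Big(\int\operatorname{sgn}(\tilde W^1)d\tilde W^1,W^2,\dots,W^d\Big).
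$$
Then $(\tilde W^1,W^2,\dots,W^d)$ is a Brownian motion. On $[0,\tau]$ we have $\tilde W^1=D$ and $\hat W=W$. By Tanaka's formula, $\hat W$ is a function of $(|\tilde W^1|,W^2,\dots,W^d)$. So $(\tilde W^1,\hat W)$ and $(-\tilde W^1,\hat W)$ have the same law.

Choose $t>0$ with $P(\tau>t)>\frac12$, and write $D_t=G(W|_{[0,t]})$ with $G$ Borel. Both events $\{\pm\tilde W^1_t=G(\hat W|_{[0,t]})\}$ then have probability greater than $\frac12$. This forces $P(\tilde W_t^1=0)>0$, which is impossible. ∎

Until the end of Proposition 2.12, fix a regular generator $\phi$ and a measure $Q$ as in (2.3). Put
$$
\Theta_t=(W_t,\log N_t),\qquad\lambda_\infty=-\liminf_{|z|\to\infty}\frac{2\phi(z)}{|z|^2}.
$$
A convex function has an affine minorant, so $\lambda_\infty\le\lambda_\phi$.

We shall need to end a construction at the time $\tau$ of Lemma 2.10. Freezing the bounds at $\tau$ does not suffice, since a nonconvex generator may reward further gambling between them. The following lemma continues the bounds in a way that limits this reward.

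**Lemma 2.11.** *Let $\lambda_\infty<\kappa<\lambda$. There is $r_0\in(0,1]$ with the following property. For every stopping time $\tau$ and all bounded $\mathcal F_\tau$-measurable $a\le b\le a+r_0$, there are bounded $X\le Y$ and $\rho_0>0$ with $\log\rho_0$ bounded such that:*

1. *$\mathcal E_\phi[X|\mathcal F_\tau]=a$, $\mathcal E_\phi[Y|\mathcal F_\tau]=b$, and $\Theta_T-\Theta_\tau$ is bounded on $\{X<Y\}$.*
2. *For $\xi\in U$ and $y_\tau=\mathcal E_\phi[\xi|\mathcal F_\tau]$,*
$$
E\big[\rho_0(u_\kappa(\xi)-u_\kappa(X))\,\big|\,\mathcal F_\tau\big]\le u_\lambda(y_\tau)-u_\lambda(a). \tag{2.4}
$$
*The inequality is strict on $\{a<y_\tau<b\}$. It is an equality for $\xi=X$ and for $\xi=Y$.*

**Proof.** *Step 1: a ball of supporting points.* Let $\Psi=\phi+\frac\kappa2|\cdot|^2$. Choose $\kappa_0\in(\lambda_\infty,\kappa)$ and a minimizer $z_*$ of the coercive function $\phi+\frac{\kappa_0}2|\cdot|^2$. Then
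$$
\Delta_\kappa(z,z_*)\ge\tfrac{\kappa-\kappa_0}2|z-z_*|^2\quad\text{for all }z.
$$
So $\nabla^2\Psi(z_*)$ is positive definite, and $\Psi$ is convex on a ball around $z_*$. Moreover,
$$
|\Delta_\kappa(z,z_*+v)-\Delta_\kappa(z,z_*)|\le C|v|(|z-z_*|+|v|).
$$
Use convexity for $z$ in the ball and the last two estimates for $z$ outside it. We find $\delta>0$, smaller than the radius of the ball, such that
$$
\Delta_\kappa(z,z_*+v)\ge0\qquad\text{for all }z\in\mathbb R^d,\ |v|\le\delta. \tag{2.5}
$$

Let $k=\frac12|\nabla\phi|^2+\kappa\phi$. For $|v|\le\delta$ put
$$
H(v)=\nabla\Psi(z_*+v)-\nabla\Psi(z_*),\quad F_1(v)=\phi(z_*)-\phi(z_*+v),\quad F_2(v)=k(z_*+v)-k(z_*).
$$
These functions are Lipschitz and vanish at $0$, and $H$ is monotone.

For $s\ge0$ and $|w|<\delta$, let $v=v(s,w)$ minimize the strictly convex function $\frac12|v-w|^2+s\Delta_\kappa(z_*+v,z_*)$ over $|v|\le\delta$. The first-order condition in the direction of $0$ gives $|v|^2\le w\cdot v$. Hence the minimizer is interior, and
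$$
v+sH(v)=w,\qquad|v|\le|w|. \tag{2.6}
$$
For $v'=v(s',w')$, monotonicity of $H$ yields
$$
|v-v'|\le|w-w'|+|s-s'|\,|H(v')|. \tag{2.7}
$$

*Step 2: a barrier.* For $t\ge\tau$ let $G_t=(1+|\Theta_t-\Theta_\tau|^2)^{1/2}$. Then $dG=\eta\,dt-\nu\cdot dW$ with $|\eta|,|\nu|\le C_0$, where $C_0$ depends only on $d$ and $\|\mu\|_\infty$. Set
$$
r_0=1\wedge\frac{\delta}{2C_0},\quad\varepsilon=\frac{\lambda-\kappa}4e^{-|\lambda|-|\kappa|},\quad\chi=\tanh,\quad A=1+\frac2{\chi(\varepsilon)},
$$
and let $\beta_t=Ae^{M(t-\tau)}-G_t$, where $M>0$ is chosen below.

Let $r=b-a$. On $\{r=0\}$ take $X=Y=a$ and $\rho_0=1$. From now on we work on $\{r>0\}$. Consider the system
$$
\begin{aligned}
v_t&=v\big(\beta_t^+\chi'(q_t),\ r\chi(q_t)\nu_t\big),\\
dq_t&=r^{-1}\big(F_2(v_t)dt-H(v_t)\cdot dW_t\big),&q_\tau&=\varepsilon,\\
dx_t&=r^{-1}\big(F_1(v_t)dt+v_t\cdot dW_t\big),&x_\tau&=1.
\end{aligned}
$$
By (2.6), $|v_t|\le rC_0|\chi(q_t)|$. By (2.7) and $\beta^+\le Ae^{MT}$, the coefficients are bounded and Lipschitz in $q$, uniformly in $(t,\omega)$. So the system has a strong solution.

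As long as $\beta$ and $q$ are positive, (2.6) makes the martingale part of $\beta\chi(q)-x$ vanish. Its drift is
$$
MAe^{M(t-\tau)}\chi-\eta\chi+\frac{\beta\chi'F_2}{r}+\frac{\beta\chi''|H|^2}{2r^2}-\frac{\chi'\,\nu\cdot H}{r}-\frac{F_1}{r}.
$$
The terms after the first are together at most $C_1(1+\beta)\chi$ in absolute value, with $C_1$ independent of $M$ and $r$. Also $Ae^{M(t-\tau)}=\beta+G\ge\beta+1$. With $M=C_1$, the drift is therefore nonnegative. The initial value of $\beta\chi(q)-x$ is $1$, so
$$
\beta_t\chi(q_t)\ge1+x_t
$$
up to the first zero of $\beta$ or $q$.

Let $\sigma=\inf\{t\ge\tau:x_t=0\}\wedge T$. The last inequality shows that neither $\beta$ nor $q$ vanishes on $[\tau,\sigma]$. Hence, on this interval,
$$
q>0,\qquad G\le Ae^{MT},\qquad0\le x\le Ae^{MT}. \tag{2.8}
$$

For $t\ge\tau$ define
$$
y_t^-=a+z_*\cdot(W_{t\wedge\sigma}-W_\tau)-\phi(z_*)(t\wedge\sigma-\tau),\qquad y_t^+=y_t^-+rx_{t\wedge\sigma}.
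$$
By (2.8), these are bounded $\phi$-martingales on $[\tau,T]$. Their integrands before $\sigma$ are $z_*$ and $z_*+v_t$. Put $X=y_T^-$ and $Y=y_T^+$. Since $\sigma=T$ on $\{X<Y\}$, part 1 follows.

*Step 3: the inequality.* Let $\Gamma^\pm$ be the weights of Lemma 2.8 for $\bar y=y^\pm$ and parameter $\kappa$. For an integrand $\bar z$, the weight satisfies $d\log\Gamma=\nabla\Psi(\bar z)\cdot dW-k(\bar z)dt$. Therefore $\log\Gamma_\sigma^-$ is bounded, and
$$
\log\Gamma_\sigma^+-\log\Gamma_\sigma^-=r(\varepsilon-q_\sigma)\le\varepsilon r .
$$
Every $\xi\in U$ equals $X$ on $\{\sigma<T\}$, so it is $\mathcal F_\sigma$-measurable. Also $a\le y_\tau\le b$. By (2.2) and (2.5),
$$
\begin{aligned}
S^-&:=E[\Gamma_\sigma^-(u_\kappa(\xi)-u_\kappa(X))|\mathcal F_\tau]\le u_\kappa(y_\tau)-u_\kappa(a),\\
S^+&:=E[\Gamma_\sigma^-(u_\kappa(Y)-u_\kappa(\xi))|\mathcal F_\tau]\ge e^{-\varepsilon r}\big(u_\kappa(b)-u_\kappa(y_\tau)\big).
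\end{aligned}
$$
The sum $S=S^-+S^+$ does not depend on $\xi$. Taking $\xi=X$ and $\xi=Y$ shows that $S/(u_\kappa(b)-u_\kappa(a))\in[e^{-\varepsilon r},1]$. Thus
$$
\rho_0=\Gamma_\sigma^-\,\frac{u_\lambda(b)-u_\lambda(a)}{S}
$$
has bounded logarithm, and (2.4) reads $S^-/S\le\theta_\lambda(y_\tau;a,b)$.

This is clear on $\{y_\tau\in\{a,b\}\}$, and equality holds for $\xi=X$ and $\xi=Y$. On $\{a<y_\tau<b\}$, Lemma 2.9 and the choice of $\varepsilon$ give
$$
\frac{S^-}{S^+}\le e^{\varepsilon r}\frac{\theta_\kappa}{1-\theta_\kappa}\le e^{-\varepsilon r}\frac{\theta_\lambda}{1-\theta_\lambda}.
$$
This proves the strict inequality. ∎

All our general counterexamples come from the next proposition.

**Proposition 2.12.** *Let $\phi$ be regular and not entropic, and let $\ell<\lambda_\phi$. There are bounded $X\le Y$, a constant $c_0$, and $\rho>0$ with $\log\rho$ bounded, such that $L(\xi)=E^Q[\rho\,u_\ell(\xi)]+c_0$ satisfies:*

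* *(a) $L(\xi)<u_\ell(\mathcal E_\phi[\xi])$ for every $\xi\in U$.*
* *(b) There are $\xi_n\in U$ with $L(\xi_n)\to0$ and $\mathcal E_\phi[\xi_n]\to0$.*

**Proof.** For $\xi\in U$, let $(y,z)$ be the corresponding solution of the BSDE. We distinguish two cases.

***Case 1:*** $\lambda_\infty=\lambda_\phi=:\lambda$.

The function $\Phi=\Delta_\lambda(\cdot,0)$ is convex and nonnegative. It is not identically zero, because $\phi$ is not entropic. So its zero set $K$ lies in a half-space $\{z\cdot\mathbf n\le k\}$ with $|\mathbf n|=1$ and $k\ge0$.

Let $p=\nabla\phi(0)$, and let $P'$ be the measure under which $W_t'=W_t-pt$ is a Brownian motion. By (2.2) with $\bar y=0$,
$$
u_\lambda(y_0)=E'[u_\lambda(y_T)]+E'\int_0^Te^{-\lambda y_t}\Phi(z_t)dt. \tag{2.9}
$$
Choose $M$ so that $\Omega_0=\{|W_T|<1,\ |\log N_T|\le M\}$ has positive probability. Put $A=3k+1$, $Y=-X=AI_{\Omega_0}$, and
$$
L(\xi)=E'\big[u_\lambda(X)+(u_\lambda(Y)-u_\lambda(X))\,\theta_\ell(\xi;X,Y)\big].
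$$
This has the required form, since $\log(dP'/dQ)$ is bounded on $\Omega_0$ and we may take $\rho=1$ elsewhere.

*Proof of (a).* Lemma 2.9 and (2.9) give
$$
L(\xi)\le E'[u_\lambda(\xi)]\le u_\lambda(y_0)\le u_\ell(y_0).
$$
Suppose that equality holds throughout. Then $|\xi|=A$ on $\Omega_0$ and $z\in K$ a.e. In particular, $dy=\frac\lambda2|z|^2dt+z\cdot dW'$.

For $s<T$ and $c=\pm3$, let $P^{s,c}$ be the measure that gives $W'$ the drift $c\,\mathbf n/(T-s)$ on $[s,T]$. Under it, the drift of the bounded process
$$
u_\lambda\Big(y_t-kc\,\frac{t-s}{T-s}\Big),\qquad s\le t\le T,
$$
has the sign of $c(z_t\cdot\mathbf n-k)$. Therefore
$$
E^{s,3}[u_\lambda(\xi-3k)|\mathcal F_s]\le u_\lambda(y_s)\le E^{s,-3}[u_\lambda(\xi+3k)|\mathcal F_s].
$$
Under $P^{s,c}$ and given $\mathcal F_s$, the variable $W_T$ is Gaussian with mean $W_s+p(T-s)+c\,\mathbf n$ and covariance $(T-s)\mathrm{Id}$. So $P^{s,c}(\xi\ne0|\mathcal F_s)\to0$ as $s\uparrow T$, uniformly on $\{|W_s|<1\}$. Letting $s\uparrow T$ gives $|\xi|\le3k<A$ on $\Omega_0$, a contradiction.

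*Proof of (b).* Since $\lambda=\lambda_\infty$, there are $\zeta_n$ with $|\zeta_n|\to\infty$ and $\Phi(\zeta_n)/|\zeta_n|^2\to0$. For large $n$ let $t_n=T-1/|\zeta_n|$, and choose $\Omega_n\in\mathcal F_{t_n}$ with $P(\Omega_n\triangle\Omega_0)\to0$.

Let $y^n$ be the $\phi$-martingale starting from $0$ with the following integrand. On $\Omega_n$ it equals $\zeta_n$ from $t_n$ until $|y^n|$ reaches $A$. Otherwise it is zero.

On $\Omega_n$, under $P'$ and in the clock $|\zeta_n|^2(t-t_n)$, the process $y^n$ is a stopped Brownian motion whose constant drift is bounded in $n$. Its mean exit time from $(-A,A)$ is bounded, while the available time $|\zeta_n|$ tends to infinity. Hence $P'(\Omega_n\cap\{|y_T^n|<A\})\to0$. Also, by (2.9),
$$
|E'[u_\lambda(y_T^n)]|\le C\,\Phi(\zeta_n)/|\zeta_n|^2\to0 .
$$
Put $\xi_n=y_T^nI_{\Omega_0}\in U$. With probability tending to one, $\xi_n=y_T^n\in\{X,Y\}$. Thus $L(\xi_n)\to0$, and $\mathcal E_\phi[\xi_n]\to0$ by Lemma 2.7.

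***Case 2:*** $\lambda_\infty<\lambda_\phi$.

Choose $\kappa$ and $\lambda$ with $\ell\vee\lambda_\infty<\kappa<\lambda<\lambda_\phi$. The function $\Psi_\lambda=\phi+\frac\lambda2|\cdot|^2$ grows quadratically and is not convex.

Some affine minorant touches $\Psi_\lambda$ at two distinct points $z_+$ and $z_-$. Otherwise, $\Psi_\lambda(z)-p\cdot z$ would have a unique minimizer $z(p)$ for every $p$. The map $z(\cdot)$ would be continuous, and it would be injective because $\nabla\Psi_\lambda(z(p))=p$. Its image $\{\zeta:\Delta_\lambda(\cdot,\zeta)\ge0\}$ is closed, and would be open by invariance of domain. The image would then be $\mathbb R^d$, making $\Psi_\lambda$ convex.

Thus $\Delta_\lambda(\cdot,z_+)\ge0$, and its zero set $K$ is compact and contains $z_\pm$. Put
$$
V_t^\pm=z_\pm\cdot W_t-\phi(z_\pm)t,\qquad V=\tfrac12(V^++V^-),\qquad B=\tfrac12(V^+-V^-).
$$
Let $\Lambda$, $R$ and $\tau$ be given by Lemma 2.10 for this $B$ and
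$$
\tau_0=\inf\{t:|\Theta_t|\ge1\text{ or }2R_t\ge r_0\}\wedge T .
$$
Apply Lemma 2.11 with $a=V_\tau-R_\tau$ and $b=V_\tau+R_\tau$ to obtain $X$, $Y$ and $\rho_0$.

Let $\Gamma$ be the weight of Lemma 2.8, started at time $0$, for $\bar y=V^+_{\cdot\wedge\tau}$ and parameter $\lambda$. Then $\log\Gamma_\tau$ is bounded. For bounded $\eta$ let $L_0(\eta)=E[\Gamma_\tau(u_\lambda(\eta)-u_\lambda(V_\tau^+))]$. By (2.2), every $\phi$-martingale satisfies
$$
L_0(y_\tau)\le u_\lambda(y_0),\quad\text{with equality if and only if }z\in K\text{ a.e. on }[0,\tau]. \tag{2.10}
$$
Define
$$
L(\xi)=L_0(a)+E\big[\Gamma_\tau\rho_0\,(u_\kappa(Y)-u_\kappa(X))\,\theta_\ell(\xi;X,Y)\big].
$$
This has the required form, with $\rho=1$ on $\{X=Y\}$ and
$$
\rho=\frac{\Gamma_\tau\rho_0}{N_T}\cdot\frac{u_\kappa(Y)-u_\kappa(X)}{u_\ell(Y)-u_\ell(X)}\quad\text{on }\{X<Y\}.
$$
Here $\log\rho$ is bounded because $\Theta_T$ is bounded on $\{X<Y\}$.

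*Proof of (a).* From $\theta_\ell\le\theta_\kappa$, (2.4) and (2.10) we get
$$
L(\xi)\le L_0(y_\tau)\le u_\lambda(y_0)\le u_\ell(y_0).
$$
Equality throughout would force $y_\tau\in\{a,b\}$ a.s. and $z\in K$ a.e. on $[0,\tau]$. Then $D=(y-V)_{\cdot\wedge\tau}$ would have bounded coefficients and satisfy $|D_\tau|=R_\tau$. Lemma 2.10 excludes this.

*Proof of (b).* We alternate the sign of the excursions of $R$. Let
$$
s_t^n=(-1)^{\lfloor n\Lambda_t\rfloor},\qquad y_t^n=V_{t\wedge\tau}+\int_0^{t\wedge\tau}s^n\,dB .
$$
The sign $s^n$ changes finitely often, and only when $R=0$. So $\int_0^ts^n\,dR=s_t^nR_t$. Also $|\int_0^ts^n\,d\Lambda|\le1/n$. Hence
$$
|y^n-V-s^nR|\le1/n\quad\text{on }[0,\tau].
$$
In particular, $y^n$ is a bounded $\phi$-martingale starting from $0$, with integrand in $\{z_+,z_-\}$ before $\tau$. By (2.10), $L_0(y_\tau^n)=0$.

Let $\xi_n=Y$ on $\{s_\tau^n=1\}$ and $\xi_n=X$ otherwise. Then $\eta_n:=\mathcal E_\phi[\xi_n|\mathcal F_\tau]=V_\tau+s_\tau^nR_\tau$ is within $1/n$ of $y_\tau^n$. Therefore $|\mathcal E_\phi[\xi_n]|\le1/n$. The equality cases of (2.4) give $L(\xi_n)=L_0(\eta_n)\to0$. ∎

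**Lemma 2.13.** *Suppose that $\xi_n\in U$, $\mathcal E_g[\xi_n]\to\pi_0$ and $J(\xi_n)\to J_0$. Suppose also that $J(\xi)>J_0$ for every feasible $\xi$. Then $\mathcal E_g[X]<\pi_0<\mathcal E_g[Y]$, and (2.1) has no optimal solution.*

**Proof.** Monotonicity gives $\mathcal E_g[X]\le\pi_0\le\mathcal E_g[Y]$. If $\pi_0=\mathcal E_g[X]$, then Lemma 2.7 gives $\xi_n\to X$ in $L^1$, and hence $J(X)=J_0$. This is impossible because $X$ is feasible. The same argument applies to $Y$.

Lemma 2.7 now yields $\liminf_n\|\xi_n-X\|_1>0$. Fix $\varepsilon\in(0,1)$. By the lower bound in that lemma, $\xi_n-\varepsilon(\xi_n-X)$ is feasible for large $n$. Its cost is at most $J(\xi_n)+C\varepsilon$. So the infimum equals $J_0$ and is not attained. ∎

We can now prove the main results.

**Proof of Theorem 2.6.** *Part 1.* If $\lambda\ge\lambda_\phi$, then $\Delta_\lambda\ge0$. By (2.2), the monotone functional $\eta\mapsto u_\lambda(\mathcal E_\phi[u_\lambda^{-1}(\eta)])$ has a supporting affine functional at each point of the convex set $u_\lambda(L^\infty)$. It is therefore convex.

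In the variable $\eta=u_b(\xi)$, the feasible set and the objective $u_a(\mathcal E_f[h(\xi)])$ are thus convex. By Lemma 2.7, this bounded set is closed in $L^2$ and the objective is continuous on it. Weak compactness gives a minimizer, as in [14].

*Part 2.* Let $\psi$ be the entropic generator, with measure $Q$, and let $\phi$ be the other generator. Given $\ell<\lambda_\phi$, take $X,Y,\rho,\xi_n$ from Proposition 2.12. Suppose that $j(\omega,\cdot)$ satisfies
$$
u_{\lambda_\psi}(j(x))=\zeta-c\rho\,u_\ell(x) \tag{2.11}
$$
on a deterministic compact interval containing $[X,Y]$, where $\zeta\in L^\infty$ and $c>0$.

For $\zeta=0$ and small $c$, this equation defines such a $j$. It is strictly decreasing, and $j$, $j_x$, $1/j_x$ and $j_{xx}$ are bounded on the interval. After affine extension, both $j$ and $j^{-1}$ satisfy Assumption 2.2.

By (2.3), $u_{\lambda_\psi}(\mathcal E_\psi[j(\xi)])=c_1-cL(\xi)$ for a constant $c_1$. So $p_0=\lim_n\mathcal E_\psi[j(\xi_n)]$ exists, and $\mathcal E_\psi[j(\xi)]\le p_0$ is equivalent to $L(\xi)\ge0$. By Proposition 2.12, no $\xi\in U$ satisfies both
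$$
\mathcal E_\phi[\xi]\le0\qquad\text{and}\qquad\mathcal E_\psi[j(\xi)]\le p_0,
$$
although the two left-hand sides tend to $0$ and $p_0$ along $\xi_n$.

If $g=\phi$, apply Lemma 2.13 with $h=j$ and $\pi_0=0$. This $h$ is $(\lambda_f,\ell)$-convex by (2.11). If $f=\phi$, apply it with $h=j^{-1}$, the bounds $j(Y)\le j(X)$, and $\pi_0=p_0$. This $h$ is $(\ell,\lambda_g)$-convex. ∎

**Proof of Theorem 2.4.** Clearly 1 implies 2.

*2 implies 3.* Suppose that 3 fails. Then one generator $\psi$ is entropic, the other generator $\phi$ is not, and $\lambda_\psi>0$ or $\lambda_\phi>0$. Choose $c>0$ such that $\ell:=-c\lambda_\psi<\lambda_\phi$. A large $c$ works if $\lambda_\psi>0$, and a small one works otherwise. Take $\rho$ from Proposition 2.12 and put
$$
j(x)=\begin{cases}-c\rho x,&\lambda_\psi=0,\\ -cx-\lambda_\psi^{-1}\log\rho,&\lambda_\psi\ne0.\end{cases}
$$
Then (2.11) holds with $\zeta=0$ or $\zeta=(1-\rho)/\lambda_\psi$, respectively. The preceding proof gives a problem with no solution whose loss, $j$ or $j^{-1}$, is affine and strictly decreasing.

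*3 implies 1.* For convex generators, use part 1 of Theorem 2.6 with $a=b=0$.

For entropic generators, the classical argument of [1, 2] works for every $h$ and $\alpha$. Let $N_T^f$ and $N_T^g$ be the densities in (2.3), and consider the random compact set
$$
F(\omega)=\big\{\big(N_T^fu_{\lambda_f}(h(x)),\ N_T^gu_{\lambda_g}(x)\big):X\le x\le Y\big\}\subset\mathbb R^2 .
$$
The expectations of the measurable selections of a closed-valued, integrably bounded correspondence form a compact set [1]. By Filippov's implicit function lemma, each selection of $F$ comes from some $\xi\in U$. By (2.3), the set $\{(\mathcal E_f[h(\xi)],\mathcal E_g[\xi]):\xi\in U\}$ is therefore compact. So (2.1) has a solution. ∎

**Proof of Corollary 2.5.** Sufficiency follows from Theorem 2.4. For necessity, pairing each member with $0$ shows that it is convex or entropic. If some member is not convex, it is entropic. Pairing it with any other member shows that this member is entropic too. ∎

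## 3 Applications

### 3.1 Partial hedging with a capped hedge

Let $H$ be a bounded claim, let $0\le H'\le H$ be a cap, and let $\tilde Q$ be a pricing measure with $\log(d\tilde Q/dP)$ bounded. For $0<\pi_0<E^{\tilde Q}[H']$, consider the following variant of [14, Section 3.1]:
$$
\inf_{0\le\xi\le H'}\mathcal E_f[H-\xi]\qquad\text{s.t.}\quad E^{\tilde Q}[\xi]\le\pi_0. \tag{3.1}
$$

**Proposition 3.1.** *Let $f$ be regular. Problem (3.1) is solvable for all such $H,H',\tilde Q,\pi_0$ if and only if $f$ is convex or entropic. For regular Lipschitz $f$, this holds if and only if $f$ is convex.*

**Proof.** In the variable $\xi\,d\tilde Q/dP$, problem (3.1) is (2.1) with $g=0$, $\alpha=0$ and affine $h$. This gives sufficiency.

If $f$ is neither convex nor entropic, apply Proposition 2.12 with $\phi=f$, $\ell=0$ and $Q=P$. Put
$$
\frac{d\tilde Q}{dP}=\frac\rho{E[\rho]},\quad H=Y+\|X\|_\infty,\quad H'=Y-X,\quad\pi_0=\lim_nE^{\tilde Q}[Y-\xi_n].
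$$
The budget constraint reads $L(Y-\xi)\ge0$, and it implies $\mathcal E_f[H-\xi]>\|X\|_\infty$. The hedges $Y-\xi_n$ approach this value, so Lemma 2.13 applies.

Finally, a Lipschitz entropic generator is linear, hence convex. ∎

### 3.2 Objectives with a price term

We now allow $\alpha\ne0$ in (2.1).

**Proposition 3.2.** *Let $f(t,z)=\mu_t\cdot z$ with $\mu$ bounded, let $g$ be regular, and fix $\alpha\in\mathbb R$. Problem (2.1) is solvable for all convex $h$ and all data if and only if either $g$ is entropic, or $g$ is convex and $\alpha\ge0$. In all other cases there is a counterexample with affine $h$.*

**Proof.** Here $J(\xi)=E^Q[h(\xi)]+\alpha\mathcal E_g[\xi]$. The entropic case is covered by Theorem 2.4. If $g$ is convex and $\alpha\ge0$, then $J$ is convex and weak compactness applies.

Suppose that $g$ is neither convex nor entropic. Apply Proposition 2.12 with $\phi=g$ and $\ell=0$. Take $c>\alpha\vee0$, $h(x)=-c(\rho x+c_0)$ and $\pi_0=0$. Every feasible $\xi$ satisfies
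$$
J(\xi)=-cL(\xi)+\alpha\mathcal E_g[\xi]>(\alpha-c)\mathcal E_g[\xi]\ge0,
$$
while $J(\xi_n)\to0$ and $\mathcal E_g[\xi_n]\to0$. Lemma 2.13 applies.

Suppose that $\alpha<0$ and that $g$ is convex but not entropic. Then $\phi(z)=-g(-z)$ is neither convex nor entropic, and $\mathcal E_g[\xi]=-\mathcal E_\phi[-\xi]$. Apply Proposition 2.12 to $\phi$ with $\ell=0$. Take the bounds $-Y\le\xi\le-X$, the budget $\pi_0=0$ and $h(x)=|\alpha|(\rho x-c_0)$. Then
$$
J(\xi)=|\alpha|\big(\mathcal E_\phi[-\xi]-L(-\xi)\big)>0,
$$
and Lemma 2.13 applies to the sequence $-\xi_n$. ∎

For example, take $f=0$ and $g(z)=\sqrt{1+|z|^2}-1$. For every $\alpha<0$ we obtain a problem that meets the hypotheses of [14, Proposition 2.10] and has no solution. The proof there uses convexity of $J$, which does hold when $\alpha\ge0$. The applications in [14] have $\alpha=0$ and are not affected by this point.

### 3.3 Randomized tests for quadratic $g$-probabilities

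Nonexistence also occurs with deterministic loss and bounds. For $\gamma,\lambda\in\mathbb R$, let
$$
f(z)=\tfrac\gamma2|z|^2,\qquad g(z)=\sqrt{1+|z|^2}-1-\tfrac\lambda2|z|^2,
$$
and consider the testing problem
$$
\inf_{0\le\xi\le1}\mathcal E_f[1-\xi]\qquad\text{s.t.}\quad\mathcal E_g[\xi]\le\pi_0. \tag{3.2}
$$

**Proposition 3.3.** *If $\lambda\le\gamma$, problem (3.2) has an optimal test at every level $\pi_0\in(0,1)$. If $\lambda>\gamma$, it has an optimal test at no such level.*

**Proof.** We have $\lambda_f=-\gamma$ and $\lambda_g=\lambda$. The loss $1-x$ is $(-\gamma,\lambda)$-convex when $\lambda\le\gamma$, so Theorem 2.6 gives the first claim.

Let $\lambda>\gamma$ and abbreviate $\theta_\lambda(x)=\theta_\lambda(x;0,1)$. Since $u_{-\gamma}(1-x)=u_{-\gamma}(1)(1-\theta_\gamma(x))$, problem (3.2) amounts to maximizing $E[\theta_\gamma(\xi)]$. Formula (2.9) holds for $g$ with $P'=P$ and $\Phi(z)=\sqrt{1+|z|^2}-1$. Hence every feasible test satisfies
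$$
E[\theta_\gamma(\xi)]\le E[\theta_\lambda(\xi)]\le\theta_\lambda(\mathcal E_g[\xi])\le\theta_\lambda(\pi_0).
$$
Equality in the first step requires $\xi\in\{0,1\}$. Equality in the other two requires $z=0$ and $\xi=\pi_0$. So the bound is not attained.

Now start a $g$-martingale at $\pi_0$ with a constant integrand of length $n$, and stop it when it reaches $\{0,1\}$. Its terminal value $\xi_n$ has level $\pi_0$. As in Case 1 of Proposition 2.12, $P(0<\xi_n<1)\to0$ and the integral term in (2.9) is $O(1/n)$. Thus $E[\theta_\gamma(\xi_n)]\to\theta_\lambda(\pi_0)$, so the bound is the supremum. ∎
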